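\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xb}{\bar x}
\newcommand{\pb}{\bar p}
\newcommand{\zb}{\bar z}
\newcommand{\gph}{{\rm gph}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\supp}{{\rm supp}\,}
\newcommand{\rge}{{\rm rge}\,}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{Full Stability of Degenerate Optimization Problems\\under Robinson Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} We characterize Lipschitzian and H\"olderian full stability of local minimizers in smooth problems with constraints $g(p,x)\in C$, assuming no qualification condition other than {\em Robinson stability}. The parameter may be constrained and may enter the data in any smooth way. The set $C$ may be any closed semialgebraic convex set, so that nonlinear, second-order cone, and semidefinite programs are covered. The criteria involve only two derivatives of the data at nearby stationary points and come with formulas for the exact moduli. For nonlinear programs we also obtain conditions stated at the reference point alone, and we prove that they are the weakest sufficient conditions depending on two derivatives at that point.

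\section{Introduction and Discussion}

This paper deals with the family of optimization problems
\begin{equation}\label{prob}
\mbox{minimize }\;f(p,x)-\ip{v,x}\;\mbox{ over }\;x\in\Gamma(p):=\big\{x\in\R^n\big|\;g(p,x)\in C\big\}.
\end{equation}
Here $f\colon\R^m\times\R^n\to\R$ and $g\colon\R^m\times\R^n\to\R^l$ are of class ${\cal C}^2$, the set $C\subset\R^l$ is closed and convex, $v\in\R^n$ is the {\em tilt} parameter, and the {\em basic} parameter $p$ ranges over a set $P\subset\R^m$. We write $z=(p,x)$, regard $\Gamma$ as a mapping defined on $P$, and fix a point $\zb=(\pb,\xb)\in\gph\Gamma$. The following property is due to Levy, Poliquin, and Rockafellar \cite{LPR} for $\theta=1$ and to Mordukhovich and Nghia \cite{MN} for $\theta=1/2$.

\begin{Definition}[full stability]\label{full} Suppose that there are positive numbers $\gamma,\tau,\ell$ such that
$$
s(p,v):=\argmin\big\{f(p,x)-\ip{v,x}\big|\;x\in\Gamma(p),\;\norm{x-\xb}\le\gamma\big\}
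$$
is single-valued on a neighborhood of $(\pb,0)$ in $P\times\R^n$, with $s(\pb,0)=\xb$ and
\begin{equation}\label{est}
\norm{s(p,v)-s(p',v')}\le\tau\norm{v-v'}+\ell\norm{p-p'}^\theta
\end{equation}
on this neighborhood. Then $\xb$ is called {\sc Lipschitzian fully stable} if $\theta=1$ and {\sc H\"olderian fully stable} if $\theta=1/2$. The infimum of the numbers $\tau$ that are possible for $\theta=1/2$ is the {\sc exact tilt bound}.
\end{Definition}

Our only qualification condition is {\em Robinson stability} (RS), which asks for some $\kappa>0$ with
\begin{equation}\label{rs}
\dist\big(x;\Gamma(p)\big)\le\kappa\,\dist\big(g(p,x);C\big)\;\mbox{ for all }\;(p,x)\in P\times\R^n\;\mbox{ near }\;\zb.
\end{equation}
This estimate originates in \cite{Rob}. Gfrerer and Mordukhovich \cite{GM17} gave it its name and found first-order and second-order tests for it. When all right-hand side perturbations are admitted, \eqref{rs} reduces to the Robinson constraint qualification. When the perturbations are structured or constrained, it is far weaker and allows unbounded sets of Lagrange multipliers. It makes $\Gamma$ Lipschitz-like \cite[Theorem~5.1]{GM17}, so the Lipschitz continuity of the optimal value, which is often included in Definition~\ref{full}, is automatic.

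The problem that motivated \cite{GM17}, and that was left open in Section~6 of that paper, is to characterize both kinds of full stability as completely as tilt stability had been characterized in \cite{GM15}. The coderivative criteria of \cite{LPR,MN} are very general, but their evaluation in terms of $f$, $g$, and $C$ has required strong assumptions. It was carried out under linear independence or nondegeneracy in \cite{MRS,MNR}, and for nonlinear programs under the Mangasarian--Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ) in \cite{MN,MNP}. Klatte and Kummer \cite{KK} characterized Lipschitzian behavior of stationary points of nonlinear programs under MFCQ and canonical perturbations. The recent papers \cite{BR24,GO26} treat primal-dual stability, which forces the multiplier to be unique, and \cite{BR26} relates full stability to variational sufficiency. Under subregularity assumptions there are results on tilt stability, where the constraints do not move \cite{GM15,CHN}, and on graphical derivatives and isolated calmness \cite{GM19}.

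We solve the problem under RS alone, for conic as well as nonlinear programs. The main idea is to avoid second-order calculus at degenerate points. We single out stationary points, called {\em clean}, at which every degeneracy of the constraints is a redundancy up to second order. At such a point the problem has a tangent space and a reduced Hessian, as in the classical sensitivity theory of Fiacco \cite{Fia}. Almost every perturbation has only clean stationary points, and these points determine everything:
\begin{itemize}
\item H\"olderian full stability holds {\em if and only if} the reduced Hessians at nearby clean points are uniformly positive definite (Theorem~\ref{holder}).
\item Lipschitzian full stability holds {\em if and only if}, in addition, the least-energy lifts of parameter velocities to these tangent spaces are uniformly bounded (Theorem~\ref{lip}).
\item The exact moduli are the upper limits of the classical sensitivity formulas at clean points.
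\end{itemize}
In this generality none of the familiar hypotheses is necessary. Example~\ref{ex-nlp} presents a Lipschitzian fully stable minimizer at which MFCQ and CRCQ both fail and the strong second-order condition fails for an extreme multiplier.

Several earlier ideas enter the argument. Generic regularity of optimization problems goes back to \cite{SR} and was established for semialgebraic data in \cite{DIL}. Our data are merely ${\cal C}^2$, and our parameter need not restore nondegeneracy anywhere. The expansion at clean points adapts the sensitivity analysis of partly smooth sets \cite{Lew} to a nontransversal situation. The use of limits of second-order objects from points of differentiability to test stability is developed in \cite{GO22}. The role of the linearized problem in directional Lipschitzian estimates is known from \cite{Sha,BS}.

Section~2 lists our assumptions and studies a regularized problem. Section~3 introduces clean points, and Section~4 proves the characterizations. Section~5 turns to nonlinear programs and derives {\em pointbased} conditions, which are shown to be the best possible ones of second order. Section~6 contains concluding remarks.

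Norms are Euclidean, $\B$ is the closed unit ball, and $^*$ denotes transposition. A quadratic form and its symmetric bilinear form are denoted by the same letter. We put $\min\emptyset:=\infty$ and $1/\infty:=0$.

\section{Preliminaries from Variational Analysis}

We translate the variables so that $\zb=0$. Let $N_C$ be the normal cone of convex analysis, and put
$$
L(z,\lambda):=f(z)+\ip{\lambda,g(z)},\qquad\Nc(z):=\nabla_xg(z)^*N_C\big(g(z)\big).
$$
A triple $\omega=(p,x,v)$ is {\em stationary} if $z=(p,x)\in\gph\Gamma$ and $v-\nabla_xf(z)\in\Nc(z)$. Its {\em multipliers} are the vectors $\lambda\in N_C(g(z))$ with $\nabla_xL(z,\lambda)=v$, and $\lambda_\omega$ denotes the one of least norm. The following assumptions are in force throughout.

{\bf(A1)} Near $\pb$ the set $P$ is the closure of its interior. For each $\varepsilon>0$, any two points $p,p'\in\inte P$ sufficiently close to $\pb$ are joined in $\inte P$ by a path of length at most $(1+\varepsilon)\norm{p-p'}$.

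{\bf(A2)} The closed convex set $C$ is a disjoint union of countably many embedded ${\cal C}^2$ manifolds, called {\em strata}, and the restriction of $N_C$ to each stratum is inner semicontinuous.

{\bf(A3)} Estimate \eqref{rs} holds, and the triple $(\pb,\xb,0)$ is stationary.

Assumption (A1) holds for every closed convex set, after passing to its affine hull. It also holds for sets defined by smooth inequalities satisfying MFCQ; see \cite[Proposition~3.12]{LNT}. The case $m=0$ of tilt stability is allowed.

Assumption (A2) holds for polyhedra, stratified by the relative interiors of their faces. It holds for second-order and semidefinite cones, stratified by rank, and it is preserved by products. In fact it holds for {\em every closed semialgebraic convex set}. Indeed, a closed-valued semialgebraic multifunction on a semialgebraic set $X$ is continuous outside a semialgebraic subset of dimension less than $\dim X$ \cite{DP}. We apply this to $N_C$, stratify the set of continuity points, and repeat on the remainder.

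Let $S$ be a stratum and $y\in S$. On an open neighborhood $O$ of $y$ we can write
\begin{equation}\label{chart}
S\cap O=H^{-1}(0)\;\mbox{ with a ${\cal C}^2$ submersion }\;H.
\end{equation}
The tangent and normal spaces are $T_S(y)=\ker\nabla H(y)$ and $N_S(y)=\rge\nabla H(y)^*\supset N_C(y)$. For $\lambda=\nabla H(y)^*\mu$ define the {\em curvature form}
$$
\chi_\lambda(h):=\ip{\mu,\nabla^2H(y)(h,h)},\qquad h\in T_S(y).
$$
It equals $-\ip{\lambda,y''(0)}$ for every ${\cal C}^2$ curve $y(\cdot)$ in $S$ with $y(0)=y$ and $y'(0)=h$. Hence it does not depend on $H$, and it is nonnegative when $\lambda\in N_C(y)$. It vanishes for polyhedra. For the cone of positive semidefinite matrices it is the usual term $-2\ip{\lambda,hy^\dagger h}$, where $y^\dagger$ is the pseudoinverse; see \cite{BS}.

The first lemma is the bounded multiplier property from \cite[Lemma~2.1 and Theorem~3.3]{GM17}, combined with the elementary fact that the elements of $\Nc(z)$ are regular normals.

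\begin{Lemma}[bounded multipliers]\label{bmp} For $z\in\gph\Gamma$ near $\zb$, the regular normal cone to $\Gamma(p)$ at $x$ equals $\Nc(z)$. Each $x^*\in\Nc(z)$ has the form $\nabla_xg(z)^*\lambda$ with $\lambda\in N_C(g(z))$ and $\norm{\lambda}\le\kappa\norm{x^*}$.
\end{Lemma}

Thus local minimizers near $\zb$ are stationary, and $\lambda_\omega$ is bounded for $\omega$ near the origin. Next we show that a large quadratic term makes the problem well posed. Put $f_r(p,x):=f(p,x)+\frac r2\norm{x}^2$.

\begin{Lemma}[the regularized problem]\label{reg} There are positive numbers $r,\ell_0,\gamma_0$ such that, for all $(p,\zeta)\in P\times\R^n$ near the origin, the function $f_r(p,\cdot)-\ip{\zeta,\cdot}$ has a unique minimizer $s_r(p,\zeta)$ on $\Gamma(p)\cap\gamma_0\B$. We have $s_r(0,0)=0$, and the following hold near the origin:

{\bf(i)} $\norm{s_r(p,\zeta)-s_r(p',\zeta')}\le\norm{\zeta-\zeta'}+\ell_0\norm{p-p'}^{1/2}$.

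{\bf(ii)} The mapping $s_r(\cdot,\zeta)$ is absolutely continuous on every segment contained in $P$.

{\bf(iii)} Every stationary triple $(p,x,v)$ satisfies $x=s_r(p,v+rx)$.
\end{Lemma}
\begin{proof} Choose $\gamma_0$ so that Lemma~\ref{bmp} applies on $U:=\gamma_0\B\times\gamma_0\B$. Consider stationary triples $\omega=(z,v)$ with $z\in U$ and $\norm v\le1$. The vectors $\lambda_\omega$ and $\pi:=\nabla_pL(z,\lambda_\omega)$ are uniformly bounded, and the Hessians of $L(\cdot,\lambda_\omega)$ are bounded on $U$ by a common constant $c$. For $z'\in U\cap\gph\Gamma$ the convexity of $C$ gives $f(z')-f(z)\ge L(z',\lambda_\omega)-L(z,\lambda_\omega)$. With $r:=c+1$ and $\zeta:=v+rx$, Taylor's formula therefore yields
\begin{equation}\label{joint}
f_r(z')-f_r(z)\ge\ip{\pi,p'-p}+\ip{\zeta,x'-x}+\tfrac12\norm{x'-x}^2-\tfrac c2\norm{p'-p}^2.
\end{equation}
Taking $p'=p$ shows that $x$ is the unique minimizer of $f_r(p,\cdot)-\ip{\zeta,\cdot}$ on $\Gamma(p)\cap\gamma_0\B$. This proves (iii) and $s_r(0,0)=0$.

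By \eqref{rs} the set $\Gamma(p)$ contains points that tend to $0$ with $p$. Hence minimizers exist for all small $(p,\zeta)$, and \eqref{joint} at $\omega=0$ shows that they tend to $0$ with $(p,\zeta)$. So for each such minimizer $x$ the triple $(p,x,\zeta-rx)$ is stationary and of the kind considered above. This proves uniqueness.

Adding the inequalities \eqref{joint} for two such triples, we get
\begin{equation}\label{mono}
\norm{x'-x}^2\le\ip{\zeta'-\zeta,x'-x}+\ip{\pi'-\pi,p'-p}+c\norm{p'-p}^2,
\end{equation}
which gives (i). For (ii), fix $\zeta$ and a segment $p+tw$ with $\norm w=1$. Let $x(t)$ and $\pi(t)$ be the corresponding vectors, and put $\varphi(t):=\ip{\pi(t),w}+ct$. By \eqref{mono},
$$
\norm{x(t')-x(t)}^2\le\big(\varphi(t')-\varphi(t)\big)(t'-t),
$$
so the bounded function $\varphi$ is nondecreasing. For nonoverlapping intervals $[t_i,t_i']$ the Cauchy--Schwarz inequality now gives
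$$
\sum_i\norm{x(t_i')-x(t_i)}\le(\sup\varphi-\inf\varphi)^{1/2}\Big(\sum_i(t_i'-t_i)\Big)^{1/2},
$$
and (ii) follows.\end{proof}

\section{Sensitivity Analysis at Clean Stationary Points}

Let $z\in\gph\Gamma$, and let $S$ be the stratum containing $g(z)$. Define the subspaces
$$
T(z):=\big\{d=(w,u)\in\R^m\times\R^n\big|\;\nabla g(z)d\in T_S\big(g(z)\big)\big\},\qquad T_0(z):=\big\{u\big|\;(0,u)\in T(z)\big\}.
$$
For $\lambda\in N_S(g(z))$ define the quadratic form
$$
K_\lambda(d):=\nabla^2\ip{\lambda,g}(z)(d,d)+\chi_\lambda\big(\nabla g(z)d\big),\qquad d\in T(z).
$$
With $H$ from \eqref{chart}, $G:=H\circ g$, and $\lambda=\nabla H(g(z))^*\mu$, the chain rule gives
\begin{equation}\label{G}
T(z)=\ker\nabla G(z),\quad\Nc(z)\subset\rge\nabla_xG(z)^*=T_0(z)^\perp,\quad K_\lambda(d)=\ip{\mu,\nabla^2G(z)(d,d)}.
\end{equation}

\begin{Definition}[clean triples]\label{clean} A stationary triple $\omega=(p,x,v)$ with $p\in\inte P$ is {\sc clean} if the following conditions hold:

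{\bf(a)} Whenever $\lambda\in N_S(g(z))$ and $\nabla_xg(z)^*\lambda=0$, we have $\nabla_pg(z)^*\lambda=0$ and $K_\lambda=0$ on $T(z)$.

{\bf(b)} The vector $v-\nabla_xf(z)$ lies in the interior of $\Nc(z)$ relative to $T_0(z)^\perp$.
\end{Definition}

Condition (a) is vacuous under constraint nondegeneracy, but it does not require uniqueness of multipliers. For the standard cones, (b) says that some multiplier is strictly complementary.

By (a) we have $\rge\nabla_pG(z)\subset\rge\nabla_xG(z)$, so every $w\in\R^m$ has a {\em lift} $u$ with $(w,u)\in T(z)$. Also by (a), the {\em reduced Hessian}
\begin{equation}\label{Q}
Q_\omega(d):=\nabla^2_{zz}L(z,\lambda)(d,d)+\chi_\lambda\big(\nabla g(z)d\big),\qquad d\in T(z),
\end{equation}
is the same for all multipliers $\lambda$ of $\omega$.

\begin{Theorem}[almost all perturbations are clean]\label{ae} For almost every $(p,v)\in\inte P\times\R^n$, all stationary triples $(p,x,v)$ are clean.
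\end{Theorem}
\begin{proof} Cover the strata by countably many charts \eqref{chart}. Fix one of them and a set $J$ of components of $G=H\circ g$. Let $M$ be the set of $z\in g^{-1}(O)$ such that $p\in\inte P$, $G_J(z)=0$, and $\nabla_xG_J(z)$ is surjective. It is a ${\cal C}^2$ manifold of dimension $m+n-|J|$. Put
\begin{eqnarray*}
Z&:=&\big\{z\in M\big|\;G(z)=0,\;{\rm rank}\,\nabla_xG(z)=|J|\big\},\\
\Omega(z)&:=&\big\{\nu\in\R^J\big|\;\nabla_xG_J(z)^*\nu\in\Nc(z)\big\}\;\mbox{ for }\;z\in Z,\\
\Phi(z,\nu)&:=&\big(p,\nabla_xf(z)+\nabla_xG_J(z)^*\nu\big)\;\mbox{ for }\;(z,\nu)\in M\times\R^J.
\end{eqnarray*}
For $z\in Z$ the operator $\nabla_xG_J(z)^*$ is an isomorphism of $\R^J$ onto $T_0(z)^\perp$. Hence, by \eqref{G}, each stationary triple with $p\in\inte P$ satisfies $z\in Z$ and $(p,v)=\Phi(z,\nu)$ with $\nu\in\Omega(z)$ for one of the countably many choices of the chart and of $J$. Condition (b) then means $\nu\in\inte\Omega(z)$. The mapping $\Phi$ is ${\cal C}^1$ between manifolds of dimension $m+n$, so it takes null sets to null sets. It thus suffices to show that the pairs $(z,\nu)\in\gph\Omega$ violating (a) or (b) form a null set in $M\times\R^J$.

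Consider (b) first. The set $Z$ is closed in $M$ and $N_C$ has closed graph. So $\gph\Omega$ is a projection of a locally compact set and is therefore $\sigma$-compact. Since $\Omega(z)$ is convex, $\nu\in\inte\Omega(z)$ holds if and only if there is a rational $\delta>0$ with $\nu\pm\delta e_j\in\Omega(z)$ for all coordinate vectors $e_j$. Hence the pairs violating (b) form a Borel set. Its sections lie in boundaries of convex sets, and Fubini's theorem shows that it is null.

Now consider (a). The zeros of a ${\cal C}^1$ function at which its gradient does not vanish form a hypersurface, and hence a null set. Apply this, in local coordinates on $M$, to the components of $G$ and to their first partial derivatives. It follows that at almost every $z\in Z$ the restriction of $G$ to $M$ vanishes together with its first and second derivatives. At such a point $T(z)=\ker\nabla G_J(z)$ is the tangent space of $M$, and this space projects onto $\R^m$. So $\nabla_xG(z)^*\mu=0$ implies $\nabla_pG(z)^*\mu=0$. For such $\mu$ and for $d\in T(z)$, differentiate $\ip{\mu,G}$ twice along a curve in $M$ through $z$ with velocity $d$. This gives $\ip{\mu,\nabla^2G(z)(d,d)}=0$, which is (a).\end{proof}

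The next theorem shows that at a clean triple the classical sensitivity formula is valid, even though the feasible set need not contain any manifold tangent to $T(z)$.

\begin{Theorem}[sensitivity at clean triples]\label{sens} Let $\omega=(p,x,v)$ be a clean triple such that \eqref{rs} holds around $z$. Let $t_k\downarrow0$ and $(w_k,\xi_k,u_k)\to(w,\xi,u)$. Suppose that $x+t_ku_k$ solves problem \eqref{prob} with the parameters $(p+t_kw_k,v+t_k\xi_k)$, restricted to a fixed neighborhood of $x$. Then $u$ solves the quadratic program
\begin{equation}\label{qp}
\mbox{minimize }\;\tfrac12Q_\omega(w,u')-\ip{\xi,u'}\;\mbox{ over }\;u'\;\mbox{ with }\;(w,u')\in T(z).
\end{equation}
\end{Theorem}
\begin{proof} Take $G$ as in \eqref{G}, and let $J$ index a maximal linearly independent set of rows of $\nabla_xG(z)$. Write $\nabla_xG(z)=E\nabla_xG_J(z)$ with a matrix $E$, and put $\widetilde G:=G-EG_J$. Each component of $\widetilde G$ has the form $\ip{\mu',G}$ with $\nabla_xG(z)^*\mu'=0$. So (a) gives
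\begin{equation}\label{flat}
\nabla\widetilde G(z)=0,\qquad T(z)=\ker\nabla G_J(z),\qquad\nabla^2\widetilde G(z)(d,d)=0\;\mbox{ for }\;d\in T(z).
\end{equation}
Put $y:=g(z)$, fix a multiplier $\lambda=\nabla H(y)^*\mu$, and let $z_k:=z+t_k(w_k,u_k)$.

{\em Step 1: a sharpness estimate.} We claim that for some $\delta,c>0$ and all large $k$,
\begin{equation}\label{sharp}
-\ip{\mu,G(z_k)}\ge\delta\norm{G_J(z_k)}_\infty-c\norm{\widetilde G(z_k)}.
\end{equation}
Since $H$ is a submersion, there are $y_k\in S$ with $\norm{g(z_k)-y_k}=O(\norm{G(z_k)})$. Take any $\lambda'=\nabla H(y)^*\mu'\in N_C(y)$. By (A2) it is a limit of normals $\lambda_k'\in N_C(y_k)$, and $\ip{\lambda_k',g(z_k)-y_k}\le0$ because $g(z_k)\in C$. Expanding $G(z_k)=H(g(z_k))-H(y_k)$ to first order, we obtain
\begin{equation}\label{small}
\ip{\mu',G(z_k)}\le o(1)\norm{G(z_k)}.
\end{equation}
By (b) there is $\delta>0$ such that each of the vectors $E^*\mu\pm2\delta e_j$, $j\in J$, equals $E^*\mu'$ for some $\mu'$ of this kind. Insert these finitely many $\mu'$ into \eqref{small}, use $G=EG_J+\widetilde G$, and take the maximum. This gives
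$$
\ip{E^*\mu,G_J(z_k)}+2\delta\norm{G_J(z_k)}_\infty\le o(1)\norm{G_J(z_k)}+O\big(\norm{\widetilde G(z_k)}\big),
$$
which implies \eqref{sharp}. If $J=\emptyset$, then $G=\widetilde G$ and \eqref{sharp} is trivial.

{\em Step 2: feasible competitors.} Take any $u'$ with $(w,u')\in T(z)$. Since $\nabla_xG_J(z)$ is surjective, there are $u_k'\to u'$ such that $z_k':=z+t_k(w_k,u_k')$ satisfies $G_J(z_k')=0$. By \eqref{flat} we have $G(z_k')=o(t_k^2)$, and hence $\dist(g(z_k');C)=o(t_k^2)$. Estimate \eqref{rs} allows us to move the $x$-component of $z_k'$ by $o(t_k^2)$ into the feasible set. We may therefore assume that $z_k'\in\gph\Gamma$ and $G(z_k')=o(t_k^2)$.

{\em Step 3: comparison.} The function $\Psi(z'):=f(z')-\ip{v,x'}+\ip{\mu,G(z')}$ has $\nabla_x\Psi(z)=0$, and its Hessian at $z$ agrees with $Q_\omega$ on $T(z)$. The points $z_k$ and $z_k'$ have the same $p$-component. Comparing their objective values and writing $d:=(w,u)$, we get
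$$
\tfrac12\nabla^2\Psi(z)(d,d)-\ip{\xi,u}-t_k^{-2}\ip{\mu,G(z_k)}\le\tfrac12Q_\omega(w,u')-\ip{\xi,u'}+o(1).
$$
Since $\widetilde G(z_k)=O(t_k^2)$, this inequality and \eqref{sharp} give $G_J(z_k)=O(t_k^2)$. Thus $d\in T(z)$, and then $\widetilde G(z_k)=o(t_k^2)$ by \eqref{flat}. Using \eqref{sharp} once more and letting $k\to\infty$ shows that $u$ is at least as good as $u'$ in \eqref{qp}.\end{proof}

Both theorems also apply to the objective $f_r$. A triple $(p,x,\zeta)$ is clean for $f_r$ exactly when $\omega=(p,x,\zeta-rx)$ is clean for $f$, and its reduced Hessian is $Q_\omega(w,u)+r\norm u^2$. In particular, Lemma~\ref{reg} and Theorem~\ref{ae} show that there are clean triples in every neighborhood of the origin.

\section{Characterizations of H\"olderian and Lipschitzian Full Stability}

All limits in $\omega$ below are taken over clean triples tending to $(\pb,\xb,0)=0$, including the origin itself if it is clean. Put
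\begin{equation}\label{sigma}
\bar\sigma:=\liminf_{\omega\to0}\,\min\big\{Q_\omega(0,u)\big|\;u\in T_0(z),\;\norm u=1\big\}.
\end{equation}

\begin{Theorem}[characterization of H\"olderian full stability]\label{holder} Under {\rm(A1)--(A3)}, the point $\xb$ is a H\"olderian fully stable local minimizer if and only if $\bar\sigma>0$. In this case the exact tilt bound equals $1/\bar\sigma$, and every stationary triple $(p,x,v)$ near the origin satisfies $x=s(p,v)$.
\end{Theorem}
\begin{proof} {\em Necessity.} Let \eqref{est} hold. We first prove the last assertion. Take a stationary triple $(p,x,v)$ near the origin and put $\zeta:=v+rx$. The function
$$
\psi(v'):=\max\big\{\ip{v',x'}-f(p,x')\big|\;x'\in\Gamma(p)\cap\gamma\B\big\}
$$
is finite and convex, with gradient $s(p,\cdot)$ on a neighborhood of $0$ that does not depend on $p$. By strong convexity, the minimizer $v'$ of $\frac12\norm{\cdot-\zeta}^2+r\psi$ satisfies $\norm{v'}\le\norm{rs(p,0)-\zeta}$. So $v'$ is small, and $v'+rs(p,v')=\zeta$. The triple $(p,s(p,v'),v')$ is stationary, and Lemma~\ref{reg}(iii) gives $s(p,v')=s_r(p,\zeta)=x$. Hence $v'=v$ and $x=s(p,v)$.

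Now let $\omega$ be a clean triple near the origin. Let $\xi\in T_0(z)$ be a unit eigenvector of the form $Q_\omega(0,\cdot)$ on $T_0(z)$, with eigenvalue $a$. As $t\downarrow0$, the quotients $(s(p,v+t\xi)-x)/t$ have a cluster point $u$ with $\norm u\le\tau$. By Theorem~\ref{sens} it solves \eqref{qp} with $w=0$. Solvability of this program forces $a>0$, and optimality gives $a\ip{\xi,u}=1$. Thus $a\ge1/\tau$, and consequently $\bar\sigma\ge1/\tau$.

{\em Sufficiency.} Fix $\sigma$ with $0<\sigma<\bar\sigma$. By Theorem~\ref{ae} and Fubini's theorem, for almost every $p\in\inte P$ near $0$ the triple $(p,s_r(p,\zeta),\zeta)$ is clean for $f_r$ for almost every small $\zeta$. The Lipschitzian mapping $s_r(p,\cdot)$ is differentiable almost everywhere. At a point with both properties, Theorem~\ref{sens} shows that $u=\nabla_\zeta s_r(p,\zeta)\xi$ satisfies
$$
(r+\sigma)\norm u^2\le Q_\omega(0,u)+r\norm u^2=\ip{\xi,u}.
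$$
Hence $s_r(p,\cdot)$ has the Lipschitz constant $1/(r+\sigma)$ on a ball $\delta\B$ that does not depend on $p$. By continuity and (A1), this holds for all $p\in P$ near $0$.

Choose $\gamma\in(0,\gamma_0]$ with $(3r+2\sigma)\gamma\le\delta/2$. For $(p,v)$ near the origin, the mapping $x\mapsto s_r(p,v+rx)$ is a contraction of $\gamma\B$ into itself with ratio $r/(r+\sigma)$. Let $x$ be its fixed point and put $\zeta:=v+rx$. The function
$$
\psi_r(\zeta'):=\max\big\{\ip{\zeta',x'}-f_r(p,x')\big|\;x'\in\Gamma(p)\cap\gamma_0\B\big\}
$$
has gradient $s_r(p,\cdot)$ on $\delta\B$. For $x'\in\Gamma(p)\cap\gamma\B$ the point $\zeta':=\zeta+(r+\sigma)(x'-x)$ lies in $\delta\B$, and so
\begin{eqnarray*}
f_r(p,x')&\ge&\ip{\zeta',x'}-\psi_r(\zeta')\;\ge\;\ip{\zeta',x'}-\psi_r(\zeta)-\ip{x,\zeta'-\zeta}-\frac{\norm{\zeta'-\zeta}^2}{2(r+\sigma)}\\
&=&f_r(p,x)+\ip{\zeta,x'-x}+\frac{r+\sigma}2\norm{x'-x}^2.
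\end{eqnarray*}
Removing the regularizing term, we arrive at
$$
f(p,x')-\ip{v,x'}\ge f(p,x)-\ip{v,x}+\frac\sigma2\norm{x'-x}^2.
$$
Thus $s(p,v)=x$ is single-valued, $s(0,0)=0$, and
\begin{equation}\label{fix}
s(p,v)=s_r\big(p,v+rs(p,v)\big).
\end{equation}
By \eqref{fix} and Lemma~\ref{reg}(i), the number $\Delta:=\norm{s(p,v)-s(p',v')}$ satisfies
\begin{equation}\label{absorb}
\Delta\le\frac{\norm{v-v'}+r\Delta}{r+\sigma}+\ell_0\norm{p-p'}^{1/2}.
\end{equation}
This is \eqref{est} with $\theta=1/2$ and $\tau=1/\sigma$. Letting $\sigma\uparrow\bar\sigma$ gives the exact bound.\end{proof}

To treat the Lipschitzian case, we attach two linear operators to a clean triple $\omega$. The first is the {\em least-energy lift}
\begin{equation}\label{R}
R_\omega w:=\argmin_u\big\{\norm u^2+\chi_{\lambda_\omega}\big(\nabla g(z)(w,u)\big)\big|\;(w,u)\in T(z)\big\},\qquad w\in\R^m.
\end{equation}
It is well defined because lifts exist and $\chi_{\lambda_\omega}\ge0$. It uses only the first derivatives of $f$ and $g$. The second is the {\em sensitivity operator} $D_\omega$, which sends $(w,\xi)$ to the solution of \eqref{qp}. It is defined whenever $Q_\omega(0,\cdot)$ is positive definite on $T_0(z)$.

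\begin{Theorem}[characterization of Lipschitzian full stability]\label{lip} Under {\rm(A1)--(A3)}, the point $\xb$ is a Lipschitzian fully stable local minimizer if and only if
\begin{equation}\label{crit}
\bar\sigma>0\quad\mbox{and}\quad\limsup_{\omega\to0}\norm{R_\omega}<\infty.
\end{equation}
In this case $s$ is differentiable at $(p,v)$, with derivative $D_\omega$, for every clean triple $\omega=(p,x,v)$ near the origin. The exact Lipschitz modulus of $s$ at $(\pb,0)$ relative to $P\times\R^n$ is
\begin{equation}\label{mod}
{\rm lip}\,s(\pb,0)=\limsup_{\omega\to0}\norm{D_\omega}.
\end{equation}
\end{Theorem}
\begin{proof} Lipschitzian full stability implies the H\"olderian one. So by Theorem~\ref{holder} we may assume that $\bar\sigma>\sigma>0$.

{\em Step 1: comparison of the operators.} For $\rho\in\{0,r\}$, let $D_\omega^\rho$ be the sensitivity operator of the form $Q_\omega(w,u)+\rho\norm u^2$. Write this form as $F+B$, where $F$ is the form minimized in \eqref{R} and
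$$
B(d):=\nabla_{zz}^2L(z,\lambda_\omega)(d,d)+(\rho-1)\norm u^2.
$$
By Lemma~\ref{bmp} the forms $B$ are uniformly bounded for $\omega$ near the origin. Given $w$, put $d_1:=(w,D_\omega^\rho(w,0))$, $d_0:=(w,R_\omega w)$, and $e:=d_1-d_0\in\{0\}\times T_0(z)$. Optimality gives $(F+B)(d_1,e)=0$ and $F(d_0,e)=0$. Therefore
$$
\sigma\norm e^2\le(F+B)(e,e)=-B(d_0,e),\qquad\norm e^2\le F(e,e)=-B(d_1,e).
$$
It follows that the operators $R_\omega$ are uniformly bounded near the origin if and only if the operators $D_\omega^\rho(\cdot,0)$ are.

{\em Step 2: necessity.} Let $s$ be Lipschitzian, and let $\omega$ be a clean triple near the origin. Then $x=s(p,v)$, and the quotients $(s(p+tw',v+t\xi')-x)/t$ remain bounded as $t\downarrow0$ and $(w',\xi')\to(w,\xi)$. By Theorem~\ref{sens} their only cluster point is $D_\omega(w,\xi)$. Hence $\nabla s(p,v)=D_\omega$. These operators are uniformly bounded, and Step~1 with $\rho=0$ gives \eqref{crit}.

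{\em Step 3: sufficiency.} Assume \eqref{crit}. By Step~1 there is $c$ with $\norm{D^r_\omega(\cdot,0)}\le c$ near the origin. Consider segments in $\inte P\times\R^n$ that lie near the origin and are parallel to a coordinate axis of $\R^m$. By Theorem~\ref{ae}, on almost every line of this direction almost every point $(p,\zeta)$ gives a clean triple for $f_r$. By Lemma~\ref{reg}(ii) the mapping $s_r$ is absolutely continuous on the segments of such a line. By Theorem~\ref{sens} its derivative has norm at most $c$ almost everywhere there. So $s_r$ has the Lipschitz constant $c$ on these segments, and by continuity on all the segments considered.

Thus $s_r(\cdot,\zeta)$ is locally Lipschitzian on $\inte P$ near $0$ with the constant $c\sqrt m$. By (A1) and continuity, it is Lipschitzian on a neighborhood of $0$ in $P$, uniformly in $\zeta$. The last term in \eqref{absorb} can now be replaced by a multiple of $\norm{p-p'}$, which proves \eqref{est} with $\theta=1$.

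{\em Step 4: the exact modulus.} Step~2 gives the inequality $\ge$ in \eqref{mod}. Let $c'$ be any number larger than the right-hand side. By Theorem~\ref{ae} and Step~2, we have $\norm{\nabla s}\le c'$ almost everywhere in $\inte P\times\R^n$ near the origin. So $s$ is locally Lipschitzian there with the constant $c'$. Joining two points by a constant-speed path from (A1) in $p$ and a segment in $v$, and using continuity at boundary points, we get ${\rm lip}\,s(\pb,0)\le c'$.\end{proof}

\begin{Remark}[scope of the characterizations]{\rm
{\bf(i)} The second condition in \eqref{crit} depends on the objective only through $\nabla_xf(\zb)$, since cleanness and $R_\omega$ are determined by $z$ and $v-\nabla_xf(z)$.

{\bf(ii)} The results extend to nonconvex sets that are strongly subamenable in the sense of \cite[Definition~2.2]{GM17}, provided that the convex set in the representation satisfies (A2). Indeed, composing $g$ with the inner mapping of the representation preserves \eqref{rs}.

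{\bf(iii)} The uniformity in \eqref{rs} is needed. Take $f=x^2/2$, the constraint $px\le0$, and $P=[0,1]$. Each system is linear and has the solution $0$, and $\bar\sigma=1$. Yet $s(\cdot,v)$ is discontinuous at $p=0$ for small $v>0$.}
\end{Remark}

For nonpolyhedral sets the curvature term in \eqref{R} cannot be omitted.

\begin{Example}[the role of curvature]{\rm Let $P=\R$, and minimize $x_1+\frac12x_2^2$ subject to
$$
g(p,x)=\left(\begin{array}{cc}x_1&p\\p&x_2\end{array}\right)\succeq0.
$$
The Robinson constraint qualification holds at the origin. At clean triples near the origin the matrix $g(z)$ has rank one, and $T(z)$ is given by $x_2u_1+x_1u_2=2pw$. The line $T_0(z)$ is orthogonal to $v-\nabla_xf(z)$, which tends to $(-1,0)$. Since $Q_\omega(0,u)\ge u_2^2$, we get $\bar\sigma\ge1$, so the origin is H\"olderian fully stable. Because $p^2=x_1x_2$, every $w$ has a lift of norm at most $\sqrt2|w|$. Nevertheless $s(p,0)=(|p|^{4/3},|p|^{2/3})$ is not Lipschitzian.}
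\end{Example}

\section{Pointbased Second-Order Conditions in Nonlinear Programming}

In this section $C=\R^l_-$. An equality constraint may be written as two inequalities, which does not affect RS. We discard the inactive constraints, so that $g(\zb)=0$. We take $P$ to be a convex polyhedron with nonempty interior. As only its part near $\pb=0$ matters, we assume that $P$ is a cone.

Let $I(z)$ be the set of active indices at $z$. Now $\chi=0$ and $T(z)=\ker\nabla g_{I(z)}(z)$, while $Q_\omega$ is the Hessian of the Lagrangian on $T(z)$ and $R_\omega w$ is the lift of least norm. Our aim is to replace \eqref{crit} by conditions at $\zb$ alone.

Put $a_i:=\nabla_xg_i(\zb)$ and $A:=\nabla_xg(\zb)$. Let $\Lambda$ be the multiplier set of $(\pb,\xb,0)$, and define
$$
\Lambda_0:=\Big\{\nu\in\R^l_+\Big|\;A^*\nu=0,\;\sum_i\nu_i=1\Big\},\qquad\vartheta(z):=\max\{0,g_1(z),\ldots,g_l(z)\}.
$$
An index set $J$ is {\em positively independent} if it contains the support of no element of $\Lambda_0$. In other words, the subsystem $g_J\le0$ satisfies MFCQ with respect to $x$ at $\zb$.

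The first two parts of the next lemma are parametric relatives of the error bound results for maxima of smooth functions in \cite{CHLP,LMY}. The third part shows that under RS every normal comes from a subsystem satisfying MFCQ.

\begin{Lemma}[structure of Robinson stable inequality systems]\label{struct} Let $g$ be any ${\cal C}^1$ mapping with $g(\zb)=0$, and consider the condition
\begin{equation}\label{abn}
\ip{\nu,g(z)}\le\varepsilon\vartheta(z)\;\mbox{ for all }\;\nu\in\Lambda_0\;\mbox{ and all }\;z\in P\times\R^n\;\mbox{ near }\;\zb.
\end{equation}

{\bf(i)} If RS holds, then \eqref{abn} holds for every $\varepsilon>0$.

{\bf(ii)} If \eqref{abn} holds for some $\varepsilon\in(0,1)$, then RS holds.

{\bf(iii)} Let RS hold, let $z\in\gph\Gamma$ be near $\zb$, and let $x^*\in\Nc(z)$. If $\lambda$ minimizes $\sum_i\lambda_i$ subject to $\lambda\in N_C(g(z))$ and $\nabla_xg(z)^*\lambda=x^*$, then $\supp\lambda$ is positively independent.
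\end{Lemma}
\begin{proof} For (i), take $x'\in\Gamma(p)$ with $\norm{x-x'}=O(\vartheta(z))$. Since $A^*\nu=0$, we have
$$
\ip{\nu,g(z)}\le\ip{\nu,g(p,x)-g(p,x')}\le o(1)\vartheta(z)\;\mbox{ as }\;z\to\zb,
$$
uniformly in $\nu\in\Lambda_0$.

For (ii), condition \eqref{abn} and the Farkas lemma show that the linear system
$$
g_i(z)+\ip{a_i,u}\le\varepsilon\vartheta(z),\qquad i=1,\ldots,l,
$$
is solvable. By Hoffman's lemma \cite{Hof} it has a solution with $\norm u\le c\vartheta(z)$, where $c$ depends only on $A$. Fix $\varepsilon'\in(\varepsilon,1)$. For $z$ near $\zb$ we then have $\vartheta(p,x+u)\le\varepsilon'\vartheta(z)$. If we start close enough to $\zb$, this step can be repeated indefinitely. The iterates converge to a point of $\Gamma(p)$ within the distance $c\vartheta(z)/(1-\varepsilon')$ of $x$.

For (iii), suppose that $\supp\nu\subset\supp\lambda$ for some $\nu\in\Lambda_0$. The vector $\nabla_xg(z)^*\nu$ belongs to $\Nc(z)$ and tends to zero as $z\to\zb$, uniformly in $\nu$. By Lemma~\ref{bmp} it equals $\nabla_xg(z)^*\nu'$ with $\nu'\in N_C(g(z))$ and $\sum_i\nu_i'<1$. For small $t>0$ the vector $\lambda+t(\nu'-\nu)$ is then admissible and has a smaller sum than $\lambda$, a contradiction.\end{proof}

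We say that an index set $J$ is {\em active along} a direction $d=(w,u)\ne0$ if
$$
w\in P,\qquad\nabla g(\zb)d\le0,\qquad\nabla g_J(\zb)d=0,
$$
and there is $e\in T_P(w)\times\R^n$, where $T_P$ denotes the tangent cone, such that
\begin{equation}\label{active}
\nabla g_i(\zb)e+\nabla^2g_i(\zb)(d,d)\le0\;\mbox{ whenever }\;\nabla g_i(\zb)d=0,\;\mbox{ with equality for }\;i\in J.
\end{equation}
For a given $d$ this is a linear feasibility problem. The property passes to subsets of $J$. Let ${\cal E}$ be the finite set of those extreme points of $\Lambda$ whose support is active along some direction, and put
$$
\sigma_*:=\min\big\{\nabla^2_{xx}L(\zb,\lambda)(u,u)\big|\;\lambda\in{\cal E},\;\norm u=1,\;\ip{a_i,u}=0\;\mbox{ for }\;i\in\supp\lambda\big\}.
$$
The pointbased conditions are the following.

{\bf(H)} $\sigma_*>0$.

{\bf(L)} Whenever $J$ is positively independent, $|J|\le n$, $J$ contains the support of some element of $\Lambda$, and $J$ is active along $d$, we have for all $\mu,\nu\in\R^J$ that
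\begin{equation}\label{2reg}
\left.\begin{array}{l}\nabla g_J(\zb)^*\nu=0,\\
\nabla_xg_J(\zb)^*\mu+\nabla^2_{xz}\ip{\nu,g_J}(\zb)d=0\end{array}\right\}
\Longrightarrow\nu=0\;\mbox{ and }\;\nabla_pg_J(\zb)^*\mu=0.
\end{equation}

Here $\nabla^2_{xz}\ip{\nu,g_J}(\zb)d$ is the $x$-component of the Hessian applied to $d$. Implication \eqref{2reg} is a partial version of Avakov's 2-regularity \cite{Ava}. It holds automatically when the vectors $a_i$, $i\in J$, are linearly independent.

For $m=0$, linear programming duality identifies ${\cal E}$ with the set of extreme multipliers in critical directions from \cite{GM15}. Then (H) is the condition for tilt stability found there under metric subregularity and an additional bounded extreme point property. The latter property is not needed below.

Following the approach to sharpness taken for metric subregularity in \cite{Gfr}, we test (H) and (L) against all constraints with the same two derivatives. Let ${\cal G}$ be the family of ${\cal C}^2$ mappings $\widetilde g$ that agree with $g$ to second order at $\zb$ and for which the system $\widetilde g(p,x)\le0$, $p\in P$, satisfies RS at $\zb$. The next lemma shows that this family is rich. The delicate point is to keep RS, which arbitrarily small changes of $g$ can destroy.

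\begin{Lemma}[realization of active sets]\label{real} Let $J$ be positively independent and active along a unit vector $d$. Put $t_k:=4^{-k}$, and let $B_k$ be any matrices with
$$
B_k=\nabla g_J(\zb)+t_k\nabla^2g_J(\zb)d+o(t_k).
$$
Then there are $\widetilde g\in{\cal G}$ and $z_k\to\zb$ such that for all large $k$ we have $p_k\in\inte P$ and
$$
\widetilde g_J(z_k)=0,\qquad\nabla\widetilde g_J(z_k)=B_k,\qquad\widetilde g_i(z_k)<0\;\mbox{ for }\;i\notin J.
$$
\end{Lemma}
\begin{proof} Take $e$ from \eqref{active} and $w_0\in\inte P$, and put $z_k^0:=t_kd+\frac12t_k^2e+t_k^3(w_0,0)$. For large $k$ the $p$-component of $z_k^0$ lies in $\inte P$. Taylor's formula shows that
$$
\varepsilon_k:=\vartheta(z_k^0)+\norm{g_J(z_k^0)}+t_k\norm{B_k-\nabla g_J(z_k^0)}=o(t_k^2).
$$
Choose $\delta_k>0$ with $\varepsilon_k=o(\delta_k)$ and $\delta_k=o(t_k^2)$. Since $J$ is positively independent, there are $\widehat u\in\R^n$ and $\beta\in(0,1/4]$ such that $\ip{a_i,\widehat u}\ge2\beta$ for $i\in J$ and $\ip{a_i,\widehat u}\le1/2$ for all $i$. Put $z_k:=z_k^0+\delta_k(0,\widehat u)$. Then
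$$
g_i(z_k)/\delta_k\to\ip{a_i,\widehat u}\;\mbox{ for }\;i\in J,\qquad\limsup_{k\to\infty}g_i(z_k)/\delta_k\le1/2\;\mbox{ for all }\;i.
$$
Let $B_{ki}$ be the rows of $B_k$, and define the affine functions
$$
h_{ki}(z):=g_i(z_k)+\big(\nabla g_i(z_k)-B_{ki}\big)(z-z_k)\;\mbox{ for }\;i\in J,\qquad h_{ki}(z):=\delta_k\;\mbox{ for }\;i\notin J.
$$
Their gradients are $o(\delta_k/t_k)$. Hence, for all $k\ge k_0$ with some $k_0$, the balls $U_k:=z_k+\frac14t_k\B$ are pairwise disjoint and $\beta\delta_k\le h_{ki}\le\delta_k$ on $U_k$. Let $\phi_k$ be rescaled copies of one smooth cutoff function, with values in $[0,1]$, supported in $U_k$, and equal to $1$ near $z_k$. Put
$$
\widetilde g_i:=g_i-\sum_{k\ge k_0}\phi_kh_{ki},\qquad b:=\sum_{k\ge k_0}\delta_k\phi_k.
$$
The derivatives of $\phi_kh_{ki}$ of order $j\le2$ are $O(\delta_k/t_k^j)=o(t_k^{2-j})$. So $\widetilde g$ is of class ${\cal C}^2$ and agrees with $g$ to second order at $\zb$. It has the required properties at $z_k$.

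It remains to verify RS. We have $\beta b\le g_i-\widetilde g_i\le b$ for all $i$, so the residual $\widetilde\vartheta$ of $\widetilde g$ satisfies $\vartheta\le\widetilde\vartheta+b$. By Lemma~\ref{struct}(i) with $\varepsilon=\beta$, for $\nu\in\Lambda_0$ and $z\in P\times\R^n$ near $\zb$ we get
$$
\ip{\nu,\widetilde g(z)}\le\ip{\nu,g(z)}-\beta b(z)\le\beta\big(\vartheta(z)-b(z)\big)\le\beta\widetilde\vartheta(z).
$$
Lemma~\ref{struct}(ii) now shows that $\widetilde g\in{\cal G}$.\end{proof}

\begin{Theorem}[best possible pointbased conditions for full stability]\label{point} In the setting of this section the following hold:

{\bf(i)} Condition {\rm(H)} holds if and only if $\xb$ is H\"olderian fully stable for every constraint mapping in ${\cal G}$. In this case the largest exact tilt bound over ${\cal G}$ equals $1/\sigma_*$.

{\bf(ii)} Let $m\ge1$. Conditions {\rm(H)} and {\rm(L)} both hold if and only if $\xb$ is Lipschitzian fully stable for every constraint mapping in ${\cal G}$.
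\end{Theorem}
\begin{proof} Conditions (H) and (L) are the same for all members of ${\cal G}$, so it is enough to prove their sufficiency for $g$ itself.

{\em Step 1: active sets of clean triples.} Let $\omega_k=(z_k,v_k)\to0$ be clean triples with $T(z_k)\ne\{0\}$. Along a subsequence $I(z_k)=I$ is constant. We claim that $I$ is active along some direction $d$.

If $z_k=0$ for infinitely many $k$, take any nonzero $d\in T(\zb)$. Definition~\ref{clean}(a) gives $\nabla^2g(\zb)(d,d)\in\rge A$, and \eqref{active} follows. Otherwise we may assume that $z_k=t_kd_k$ with $t_k:=\norm{z_k}>0$ and $d_k\to d=(w,u)$. The first-order requirements are clear. The vectors $e_k:=2(d_k-d)/t_k$ lie in $T_P(w)\times\R^n$, and for every $i$ with $\nabla g_i(\zb)d=0$ we have
$$
0\ge2g_i(z_k)/t_k^2=\nabla g_i(\zb)e_k+\nabla^2g_i(\zb)(d,d)+o(1),
$$
with equality for $i\in I$. The right-hand sides for which a given linear system is solvable form a closed set. Hence \eqref{active} is solvable.

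{\em Step 2: sufficiency in {\rm(i)}.} We show that $\bar\sigma\ge\sigma_*$. Take clean triples $\omega_k\to0$ and unit vectors $u_k\in T_0(z_k)$. Let $\lambda_k$ be a multiplier of $\omega_k$ with the least sum of components. By Lemmas~\ref{bmp} and~\ref{struct}(iii) we may assume that $u_k\to u$, that $\lambda_k\to\lambda\in\Lambda$, and that $\supp\lambda_k=J$ is constant and positively independent. The face $\{\lambda'\in\Lambda\,|\,\supp\lambda'\subset J\}$ of $\Lambda$ is then bounded. So $\lambda$ is a convex combination of extreme points of $\Lambda$ supported in $J$. They belong to ${\cal E}$ by Step~1, and $\ip{a_i,u}=0$ for $i\in J$. Consequently
$$
\lim_{k\to\infty}Q_{\omega_k}(0,u_k)=\nabla^2_{xx}L(\zb,\lambda)(u,u)\ge\sigma_*.
$$
Under (H), Theorem~\ref{holder} gives H\"olderian full stability with an exact tilt bound of at most $1/\sigma_*$.

{\em Step 3: sufficiency in {\rm(ii)}.} Let (H) and (L) hold, and suppose that $\norm{R_{\omega_k}}\to\infty$ for clean triples $\omega_k\to0$. Since $R_\omega$ now depends only on $z$, we have $z_k\ne0$ for large $k$. Take $t_k$ and $d$ as in Step~1.

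The cone $\Nc(z_k)$ spans $T_0(z_k)^\perp$. Choose $x_k^*\in\Nc(z_k)$ with $x_k^*\to-\nabla_xf(\zb)$ such that $x_k^*$ lies in no proper subspace of $T_0(z_k)^\perp$ spanned by active gradients. Represent $x_k^*$ by a basic optimal solution of the linear program in Lemma~\ref{struct}(iii). Along a subsequence its support $J$ is constant. The rows of $\nabla_xg_J(z_k)$ form a basis of $T_0(z_k)^\perp$, so $|J|\le n$. The set $J$ is positively independent and active along $d$. By Lemma~\ref{bmp} it contains the support of an element of $\Lambda$. Thus \eqref{2reg} applies.

Cleanness gives $T(z_k)=\ker\nabla g_J(z_k)$, and therefore
\begin{equation}\label{ratio}
\norm{R_{\omega_k}}=\max_{\alpha\ne0}\frac{\norm{\nabla_pg_J(z_k)^*\alpha}}{\norm{\nabla_xg_J(z_k)^*\alpha}}.
\end{equation}
Write a maximizer as $\alpha_k=\mu_k+\nu_k/t_k$, where $\nu_k\in V:=\ker\nabla g_J(\zb)^*$ and $\mu_k\in V^\perp$. After scaling and passing to a subsequence, $(\mu_k,\nu_k)\to(\mu,\nu)\ne0$. Then
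$$
\nabla g_J(z_k)^*\alpha_k\to\nabla g_J(\zb)^*\mu+\nabla^2\ip{\nu,g_J}(\zb)d.
$$
The $x$-component of this limit vanishes, because the ratio in \eqref{ratio} tends to infinity. By \eqref{2reg} we get $\nu=0$ and $\mu\in V\cap V^\perp=\{0\}$, a contradiction. So \eqref{crit} holds, and Theorem~\ref{lip} applies.

{\em Step 4: necessity in {\rm(i)}.} There is nothing to prove if $\sigma_*=\infty$. Otherwise let $\sigma_*$ be attained at $(\lambda,u)$, and put $J:=\supp\lambda$. The vectors $a_i$, $i\in J$, are linearly independent, and $J$ is active along a unit vector $d$. Apply Lemma~\ref{real} with
$$
B_k^0:=\nabla g_J(\zb)+t_k\nabla^2g_J(\zb)d.
$$
At $z_k$ the active $x$-gradients of $\widetilde g$ are linearly independent. Hence the triples with $v_k:=\nabla_xf(z_k)+\nabla_x\widetilde g(z_k)^*\lambda$ are clean, and they tend to the origin. The vector $u$ is a limit of unit vectors in $\ker\nabla_x\widetilde g_J(z_k)$. So the number \eqref{sigma} for $\widetilde g$ is at most $\sigma_*$, and it equals $\sigma_*$ by Step~2. Theorem~\ref{holder} completes the proof of (i).

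{\em Step 5: necessity in {\rm(ii)}.} Condition (H) is necessary by (i). Let (L) fail for some $J$, $d$, $\mu$, and $\nu$. By rescaling $\nu$ we may assume that $\norm d=1$. Put $\alpha_k:=\mu+\nu/t_k$ with $t_k=4^{-k}$. The $x$-component of $(B_k^0)^*\alpha_k$ is $O(t_k)$.

If $\nu=0$, its $p$-component tends to $\nabla_pg_J(\zb)^*\mu\ne0$. If $\nu\ne0$, then $\norm{\alpha_k}$ is of order $1/t_k$. In that case, adding to $B_k^0$ a rank-one matrix of norm $O(t_k^2)$ makes the $x$-component zero and, since $m\ge1$, the $p$-component nonzero. Because $|J|\le n$, a further arbitrarily small change gives the $x$-block full row rank. In both cases we obtain matrices $B_k=(B_k^p,B_k^x)=B_k^0+o(t_k)$ such that $B_k^x$ is surjective and
$$
\norm{(B_k^p)^*\alpha_k}\big/\norm{(B_k^x)^*\alpha_k}\to\infty.
$$
Take $\widetilde g$ and $z_k$ from Lemma~\ref{real}. Take also vectors $\lambda_k\ge0$ with support $J$ that converge to an element of $\Lambda$. As in Step~4, they produce clean triples $\omega_k\to0$ for $\widetilde g$. By \eqref{ratio} we have $\norm{R_{\omega_k}}\to\infty$, and Theorem~\ref{lip} shows that Lipschitzian full stability fails for $\widetilde g$.\end{proof}

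Theorem~\ref{point} also explains why nearby points appear in Section~4. Minimize $x_1^2-x_2$ subject to $g_1=g_2=x_2\le0$, with $P=\R$. The origin is Lipschitzian fully stable, but (L) fails for $J=\{1,2\}$. So another Robinson stable system with the same two derivatives at $\zb$ is not Lipschitzian fully stable. Hence no condition on these derivatives can characterize the property for each individual problem.

\begin{Example}[full stability without the classical hypotheses]\label{ex-nlp}{\rm Let $P=\R^2$ and $q(p):=p_1^2+\eta p_2^2$ with $\eta=\pm1$. Minimize $2x_1^2-x_2$ subject to $g_i\le0$, where
$$
g_1=x_2,\quad g_2=x_2-x_1^2+q(p),\quad g_3=x_2-3x_1^2-\norm p^2,\quad g_4=-x_2-x_1^2-2\norm p^2.
$$
Both MFCQ and CRCQ fail at the origin. Since $g_i+g_4\le0$ for $i=1,2,3$, Lemma~\ref{struct}(ii) gives RS.

The set $\Lambda$ is unbounded, and its extreme points are the first three coordinate vectors. The corresponding values of $\partial^2L/\partial x_1^2$ are $4$, $2$, and $-2$, so the strong second-order condition fails for the third one. A direction $d=(w,u)$ with $\nabla g(\zb)d\le0$ has $u_2=0$. If $2c$ denotes the last component of $e$, the four inequalities in \eqref{active} read
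$$
c\le0,\qquad c\le u_1^2-q(w),\qquad c\le3u_1^2+\norm w^2,\qquad c\ge-u_1^2-2\norm w^2.
$$
Thus the third constraint is active along no direction, and $\sigma_*=2$. The origin is H\"olderian fully stable for both values of $\eta$.

The only set that needs checking in (L) is $J=\{1,2\}$. It is active along $d$ exactly when $u_1^2=q(w)$. If $\eta=1$, this forces $u_1\ne0$. The left-hand side of \eqref{2reg} gives $\nu_2=-\nu_1$ and $2\nu_1u_1=0$, so $\nu=0$. Since $\nabla_pg(\zb)=0$, condition (L) holds, and the origin is {\em Lipschitzian} fully stable. The clean triples near the origin have the active sets $\{1\}$, $\{2\}$, and $\{1,2\}$. The norms of their sensitivity operators tend to $1/4$, $1/2$, and $1$, respectively, where the last value comes from $x_1=\pm\norm p$. So \eqref{mod} gives ${\rm lip}\,s(0,0)=1$.

If $\eta=-1$, consider the points $x=(\sqrt{q(p)},0)$ with $q(p)>0$ and the multiplier $(\frac12,\frac12,0,0)$. They give clean triples with $\norm{R_\omega}=\norm p/\sqrt{q(p)}$, which is unbounded near the origin. By Theorem~\ref{lip}, Lipschitzian full stability fails.}
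\end{Example}

\section{Concluding Remarks}

Robinson stability is enough for a complete theory of full stability, and it enters the proofs in two ways. It bounds the multipliers, which makes the solutions of the regularized problem absolutely continuous in the parameter. It also turns points that are feasible up to second order into feasible points, which validates the classical sensitivity formula at clean triples. Since almost all perturbations are clean, these two facts determine the stability properties and their exact moduli.

The characterizations of Section~4 use stationary points near the reference one, and we have seen that two derivatives at the reference point cannot replace them. The optimal pointbased conditions of Section~5 are proved only for nonlinear programs with polyhedral parameter sets. Their counterparts for second-order cone and semidefinite programs remain open. They would require a description of the limits of the forms $\chi_\lambda$, which become unbounded near strata of lower rank, along the directions that the parameter can reach.

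\end{document}
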